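\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Generic factorizations and the complexity of\\ fixed-rank approximation of matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for fixed $r$ and $d$, a best Frobenius-norm approximation of an $m\times n$ complex matrix polynomial of degree at most $d$ by one of normal rank at most $r$ and degree at most $d$ can be computed exactly, from rational data, in polynomial time. Apart from a polynomial in the length of the input, the cost is $(2d\min\{m,n\})^{O(r^2d)}$. It is $(2rd/\varepsilon)^{O(r^2d)}$ if a factor $1+\varepsilon$ in the distance is allowed. For every pair $(r,d)$ with $r^2d$ above an absolute constant, the exponent $r^2d$ is optimal up to a constant factor under the Exponential Time Hypothesis. For such pairs and large $n$ we also prove, unconditionally, that the largest number of strict local minimizers for an $n\times n$ polynomial is $n^{\Theta(r^2d)}$.
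\end{abstract}

\section{Introduction}

For a constant matrix, a best approximation of given rank comes from one singular value decomposition, and every local minimizer of the error is a global one. Much less is known when the matrix depends polynomially on a parameter,
\[
P(\lambda)=\sum_{i=0}^d\lambda^iP_i,\qquad P_i\in\C^{m\times n}.
\]
The relevant rank is then the normal rank $\nrank(P)=\max_{z\in\C}\rank P(z)$, and the norm is given by $\|P\|_F^2=\sum_i\|P_i\|_F^2$. For $d\ge1$ and $0<r<\min\{m,n\}$, the fixed-rank approximation problem is
\begin{equation}\label{eq:main}
\dist(P):=\min_{S\in\cV}\|P-S\|_F,\qquad
\cV:=\{S\in\C[\lambda]^{m\times n}:\ \deg S\le d,\ \nrank(S)\le r\}.
\end{equation}

Das, Dmytryshyn, Dopico and Gulliksson \cite{DDDG} used the generic factorizations of the polynomials in $\cV$ to split \eqref{eq:main} into $rd+1$ unconstrained problems, to which they apply alternating least squares. Their method is especially fast for small $r$. They prove that bounded iterates accumulate at stationary points, and they note that several starting guesses may be needed because the problem is not convex. This leaves two basic questions. Can the nearest polynomial itself be computed efficiently when the rank is small? And how many local minimizers can there be?

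We answer both questions. The answers are governed by the single quantity $r^2d$. Below, the data are rational (in real and imaginary parts) whenever an algorithm is concerned, $\tau$ is the bit length of the input, and all constants in exponents are absolute.
\begin{itemize}
\item \emph{Global solution} (Theorems~\ref{thm:exact} and~\ref{thm:scheme}). For $0\le\varepsilon\le1$, a polynomial $S\in\cV$ with $\|P-S\|_F\le(1+\varepsilon)\dist(P)$ can be computed deterministically in time
\begin{equation}\label{eq:cost}
\tau^{O(1)}\,\bigl(2d\min\{m,n,r/\varepsilon\}\bigr)^{O(r^2d)}.
\end{equation}
The value $\varepsilon=0$, with $r/0=\infty$, gives an exact global minimizer. No genericity, singular value gap, or starting guess is required.
\item \emph{Optimality of the exponent} (Theorem~\ref{thm:eth}). Under the Exponential Time Hypothesis there is $c>0$ such that the running time $O((\tau/\varepsilon)^{cr^2d})$ is impossible for each fixed pair $(r,d)$ with $r^2d\ge1/c$. This includes pencils with large target rank, and target rank one with large degree.
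\item \emph{Local minimizers} (Theorems~\ref{thm:exact} and~\ref{thm:many}). Problem \eqref{eq:main} has at most $(d(m+n))^{O(r^2d)}$ strict local minimizers. If $r^2d\ge200$ and $m=n$ is large, it has $n^{\Omega(r^2d)}$ of them, at pairwise distinct distances, for a set of polynomials $P$ of positive measure.
\end{itemize}

The upper bounds rest on the observation that, in the generic factorizations, the cost function is a quadratic polynomial in $O(r^2d)$ quadratic forms, however large $m$ and $n$ are. The lower bounds rest on a converse (Theorem~\ref{thm:encode}): any system of $\lfloor r^2d/50\rfloor$ equations $x^*A_\ell x=0$, in any number of unknowns, can be encoded in one instance of \eqref{eq:main}. Our algorithm is symbolic. It establishes what can be guaranteed, and we do not claim that it competes in practice with the method of \cite{DDDG}.

Earlier work is reviewed in Section~\ref{sec:sota}. Section~\ref{sec:upper} contains the algorithms, Section~\ref{sec:encode} the encoding of quadratic equations, and Section~\ref{sec:lower} the lower bounds. Some open problems are collected in Section~\ref{sec:concl}.

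\section{State of the art for globally optimal approximations}\label{sec:sota}

\textbf{Matrices, $d=0$.} The Eckart--Young theorem solves the problem, and there are no nonglobal local minimizers; see, e.g., \cite{HS}.

\textbf{Matrix pencils, $d=1$.} Most of the literature concerns the distance to singularity, $r=n-1$ and $m=n$, studied by Byers, He and Mehrmann \cite{BHM}. The methods of \cite{GLM} and \cite{DNN} use differential equations and Riemannian optimization, respectively, and are local. The survey \cite{NP} gives a recent account.

\textbf{Matrix polynomials, $d\ge1$.} Giesbrecht, Haraldson and Labahn \cite{GHL} give a Newton method for prescribed rank that converges quadratically from a sufficiently good starting point. They also discuss finite convergence of sum-of-squares relaxations. Further methods appear in \cite{DB,GG,GNNP}. The generic structure of $\cV$ was determined in \cite{DD,DDV} and turned into an algorithm in \cite{DDDG}. Applying general algorithms of real algebraic geometry \cite{BPR} to that formulation gives a bound exponential in $rd(m+n)$. To our knowledge, neither a polynomial-time global algorithm for arbitrary fixed $r$ and $d$ nor a lower bound on its exponent was known.

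\textbf{Techniques from other areas.} Barvinok \cite{Ba} showed that the solvability of a fixed number of homogeneous quadratic equations is decidable in polynomial time. Grigoriev and Pasechnik \cite{GP} obtained an exponent linear in the number of quadratic forms. The diagonal deformation and the elimination in Lemmas~\ref{lem:reg}(c) and~\ref{lem:charts} are theirs. They also announce an optimization result \cite[Theorem~1.5]{GP}, whose proof they defer and which we do not use. The reduction of size in Section~\ref{sec:size} follows the projection argument of Feldman, Schmidt and Sohler \cite{FSS}. Dimension reduction was combined with real algebraic solvers for weighted low-rank approximation in \cite{RSW}. The grouping of Boolean variables in Section~\ref{sec:lower} is a standard device; compare \cite{PW}.

\section{Global solution of the approximation problem}\label{sec:upper}

\subsection{Preliminary information}

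We write $f(S)=\|P-S\|_F^2$. A \emph{strict local minimizer} of \eqref{eq:main} is a polynomial $S_\star\in\cV$ such that $f(S)>f(S_\star)$ for all other $S\in\cV$ in some neighbourhood of $S_\star$. Matrices and polynomials are called \emph{rational} if their entries have rational real and imaginary parts. Running times count bit operations.

\begin{definition}[{\cite[Definition~4.12]{DDV}}]
For $0\le a\le rd$, let $k_1\ge\dots\ge k_r$ be the integers with sum $a$ and $k_1-k_r\le1$. The set $\cC_a$ consists of all products $L(\lambda)R(\lambda)$, with $L$ of size $m\times r$ and $R$ of size $r\times n$, in which the $i$th column of $L$ has degree at most $d-k_i$ and the $i$th row of $R$ has degree at most $k_i$.
\end{definition}

\begin{theorem}[{\cite[Theorem~4.13(iii)]{DDV}}]\label{thm:ddv}
$\cV=\bigcup_{a=0}^{rd}\overline{\cC_a}$.
\end{theorem}

Let $\R\langle\eta\rangle$ be the real closed field of algebraic Puiseux series, that is, of germs of semialgebraic functions of $\eta>0$ at $0$. The limit at $0$ of a bounded element is denoted by $\lim_\eta$. A point is \emph{computed exactly} if its coordinates are given as rational functions of a specified real root of an integer polynomial. Signs, comparisons and decimal digits are obtained from such a representation in polynomial time \cite{BPR}. We use the following special case of \cite[Theorem~1.10]{GP}.

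\begin{theorem}[\cite{GP}]\label{thm:gp}
Let $F,\Psi_1,\dots,\Psi_s\in\mathbb{Q}[\eta,w_1,\dots,w_t]$ have degrees at most $D$ and total bit length $\tau$. Let $Z\subset\R\langle\eta\rangle^t$ be the zero set of $F$, and suppose that $\Psi(Z)$ is bounded by a real number. Then a finite subset of $\R^s$ that meets every connected component of $\lim_\eta\Psi(Z)$ can be computed exactly in time $\tau^{O(1)}(s+D)^{O(t)}$.
\end{theorem}

\subsection{Formulation of the minimization problem with few quadratic forms}

Fix $a$. Let $x\in\R^\nu$, where $\nu\le2r(d+1)(m+n)$, list the real and imaginary parts of the coefficients of $L$ and $R$. Put $S(x)=LR$ and $\Phi(x)=f(S(x))$. This is the cost function of \cite{DDDG}. Set
\[
\kappa=4(d+1)r^2+2 .
\]

\begin{lemma}\label{lem:forms}
There are real quadratic forms $Q_1,\dots,Q_{\kappa-1}$ on $\R^\nu$, rational if $P$ is, and a quadratic form $\beta$ with integer coefficients, such that
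\[
\Phi=\|P\|_F^2-2Q_1+\beta(Q_2,\dots,Q_{\kappa-1}).
\]
\end{lemma}

\begin{proof}
Let $Q_1(x)=\Re\sum_i\tr(P_i^*S_i(x))$, where $S_i(x)$ are the coefficients of $S(x)$. For $|z|=1$ write $L(z)^*L(z)=\sum_{|j|\le d}\alpha_jz^j$ and $R(z)R(z)^*=\sum_{|j|\le d}\omega_jz^j$. The $r\times r$ matrices $\alpha_j=\alpha_{-j}^*$ and $\omega_j=\omega_{-j}^*$ are quadratic in $x$. By Parseval's identity, $\|LR\|_F^2$ is the mean of $\tr(L^*LRR^*)$ over the unit circle. Hence
\[
\|LR\|_F^2=\Re\tr(\alpha_0\omega_0^*)+2\sum_{j=1}^d\Re\tr(\alpha_j\omega_j^*).
\]
Take for $Q_2,\dots,Q_{\kappa-1}$ the real and imaginary parts of the entries of $\alpha_j$ and $\omega_j$, $0\le j\le d$.
\end{proof}

Two difficulties remain. Because of the closures in Theorem~\ref{thm:ddv}, the infimum of $\Phi$ need not be attained. Also, the critical points of $\Phi$ are degenerate. One deformation takes care of both. Let $Q_\kappa(x)=\|x\|^2$, write $Q_i(x)=x^TH_ix$ with $H_i$ symmetric, and let $\Omega=\diag(1,2,\dots,\nu)$. For $\eta>0$ define
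\begin{gather*}
Q_i^\eta(x)=x^T(H_i+\eta^2\Omega^{i-1})x,\qquad
M(\mu,\eta)=\sum_{i=1}^\kappa\mu_i(H_i+\eta^2\Omega^{i-1}),\\
p_\eta(y)=\|P\|_F^2-2y_1+\beta(y_2,\dots,y_{\kappa-1})+\eta y_\kappa^2,\qquad
\Phi_\eta(x)=p_\eta(Q^\eta(x)).
\end{gather*}
A point $x$ is critical for $\Phi_\eta$ if and only if
\begin{equation}\label{eq:crit}
M(\mu,\eta)x=0,\qquad\text{where}\quad\mu=\nabla p_\eta(Q^\eta(x)).
\end{equation}
Observe that $\mu\ne0$ here, since $\mu_1=-2$.

\begin{lemma}\label{lem:reg}
There is $c>0$, depending on $P$ and $r$, such that for all sufficiently small $\eta>0$:
\begin{itemize}
\item[\rm(a)] $\Phi_\eta(x)\ge\Phi(x)-c\eta^2+\frac\eta2\|x\|^4$ for all $x$;
\item[\rm(b)] $\Phi_\eta(x)\le\|P\|_F^2$ at every critical point $x$ of $\Phi_\eta$;
\item[\rm(c)] $\dim\ker M(\mu,\eta)<\kappa$ for all $\mu\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
Replacing $Q$ by $Q^\eta$ changes $Q_1$ by $O(\eta^2\|x\|^2)$ and $\beta$ by $O(\eta^2\|x\|^4)$, while $Q_\kappa^\eta(x)\ge\|x\|^2$. This gives (a). It also shows that $\Phi_\eta=\|P\|_F^2-2Q_1^\eta+q$ with a nonnegative quartic form $q$. At a critical point Euler's identity gives $Q_1^\eta=q$, and (b) follows.

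For (c), consider the pairs $([\mu],[s:t])\in\mathbb{P}^{\kappa-1}(\C)\times\mathbb{P}^1(\C)$ for which $\sum_i\mu_i(sH_i+t\Omega^{i-1})$ has a kernel of dimension at least $\kappa$. They form a Zariski closed set, whose projection to $\mathbb{P}^1(\C)$ is therefore closed. The projection omits $[0:1]$, because the nonzero polynomial $\sum_i\mu_iu^{i-1}$ vanishes at fewer than $\kappa$ of the points $u=1,\dots,\nu$. So the projection is finite, and it omits $[1:\eta^2]$ for small $\eta>0$.
\end{proof}

\subsection{Solution of the minimization problem}

We first describe the critical points of $\Phi_\eta$ by at most $2\kappa$ variables. Let $I\subset\{1,\dots,\nu\}$ have a complement $I'$ with $|I'|<\kappa$. There are at most $(\nu+1)^\kappa$ such sets. Take as variables $w=(\mu,x_{I'},u)$, with $u$ a scalar, write $M=M(\mu,\eta)$, and define $x=\chi_I(w)$ by
\[
x_I=-u\operatorname{adj}(M_{II})M_{II'}\,x_{I'}.
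\]
Let $Z_I$ be the set of all $w$ for which $u\det M_{II}=1$ and both equations in \eqref{eq:crit} hold with $x=\chi_I(w)$. The map $\chi_I$ and the equations of $Z_I$ are polynomial of degree $O(\nu)$ in $(\eta,w)$.

\begin{lemma}\label{lem:charts}
For small $\eta>0$, the set of critical points of $\Phi_\eta$ is $\bigcup_I\chi_I(Z_I)$. The same holds over $\R\langle\eta\rangle$.
\end{lemma}

\begin{proof}
Every point of $\chi_I(Z_I)$ satisfies \eqref{eq:crit}. Conversely, let $x$ and $\mu$ satisfy \eqref{eq:crit}. The symmetric matrix $M$ has a nonsingular principal submatrix $M_{II}$ of order $\rank M$, and $|I'|<\kappa$ by Lemma~\ref{lem:reg}(c). With $u=1/\det M_{II}$, the rows $I$ of $Mx=0$ give $x=\chi_I(w)$. The statement for germs follows by the transfer principle.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $S_\star\in\overline{\cC_a}$ be a strict local minimizer or a global minimizer of \eqref{eq:main}. Then $\Phi_\eta$ has critical points $x_\eta$, depending semialgebraically on small $\eta>0$, such that
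\[
(S(x_\eta),\Phi_\eta(x_\eta))\longrightarrow(S_\circ,f(S_\star))\qquad\text{as }\eta\to0 .
\]
Here $S_\circ=S_\star$ in the first case, and $S_\circ$ is a global minimizer in the second.
\end{lemma}

\begin{proof}
In the first case let $\cN$ be a closed ball around $S_\star$ such that $S_\star$ is the only minimizer of $f$ on $\cN\cap\cV$. In the second case let $\cN$ be the whole space. By Lemma~\ref{lem:reg}(a), $\Phi_\eta$ attains its minimum on the nonempty closed set $\{x:S(x)\in\cN\}$. Choose a minimizer $x_\eta$ semialgebraically. Since $\Phi_\eta\to\Phi$ pointwise and $S_\star$ is a limit of points of $\cC_a\cap\cN$, we have $\limsup\Phi_\eta(x_\eta)\le f(S_\star)$. On the other hand,
\[
f(S_\star)\le f(S(x_\eta))\le\Phi_\eta(x_\eta)+c\eta^2 .
\]
Thus $f(S(x_\eta))$ and $\Phi_\eta(x_\eta)$ tend to $f(S_\star)$. The semialgebraic curve $S(x_\eta)$ is bounded, so it converges, and its limit minimizes $f$ on $\cN\cap\cV$. In both cases the limit is interior to $\cN$. Hence $x_\eta$ is a critical point for small $\eta$.
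\end{proof}

\begin{theorem}\label{thm:exact}
Let $d\ge1$, $0<r<\min\{m,n\}$, and let $P\in\C[\lambda]^{m\times n}$ have degree at most $d$.
\begin{itemize}
\item[\rm(a)] Problem \eqref{eq:main} has at most $(d(m+n))^{O(r^2d)}$ strict local minimizers.
\item[\rm(b)] If $P$ is rational, then a global minimizer, and a finite subset of $\cV$ containing all strict local minimizers, can be computed exactly in time $\tau^{O(1)}(d(m+n))^{O(r^2d)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $(rd+1)\nu^{O(\kappa)}=(d(m+n))^{O(r^2d)}$. Recall also that a polynomial over a real closed field has finitely many critical values.

(a) Take finitely many strict local minimizers in one set $\overline{\cC_a}$, with disjoint balls $\cN$ as in Lemma~\ref{lem:limit}. For each such $S_\star$, the function $\Phi_\eta$ is constant on the connected component of its critical set through $x_\eta$. On that component $f(S(x))\le f(S_\star)+o(1)$ by Lemma~\ref{lem:reg}(a). For small $\eta$ its image under $x\mapsto S(x)$ therefore misses $\partial\cN\cap\cV$ and stays in $\cN$. So different minimizers give different components. By the Oleinik--Petrovskii--Thom--Milnor bound \cite[Chapter~7]{BPR}, a real algebraic set in $2\kappa$ variables given by equations of degree $O(\nu)$ has $\nu^{O(\kappa)}$ components. Lemma~\ref{lem:charts} and Theorem~\ref{thm:ddv} now give (a).

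(b) For every $a$ and $I$, apply Theorem~\ref{thm:gp} to the sum of squares of the equations of $Z_I$ and to the map
\[
\Psi(w)=\bigl(S(\chi_I(w)),\ \Phi_\eta(\chi_I(w))\bigr).
\]
The set $\Psi(Z_I)$ is bounded by Lemma~\ref{lem:reg}(a),(b). All these polynomials have $\nu^{O(\kappa)}$ monomials, and they can be formed, by interpolation, in time $\tau^{O(1)}\nu^{O(\kappa)}$. From the computed points $(S,t)$ keep the polynomials $S$ that lie in $\cV$. This is decided by computing $\rank S(z)$ at $(r+1)d+1$ integers $z$. Return this list and a member of it with the smallest value of $f$.

We check correctness. Every $(S,t)\in\lim_\eta\Psi(Z_I)$ satisfies $S\in\cV$ and $f(S)\le t$, by Lemma~\ref{lem:reg}(a). The coordinate $t$ takes finitely many values, so it is constant on each connected component. Let $S_\star$ be a strict local or a global minimizer. By Theorem~\ref{thm:ddv} and Lemmas~\ref{lem:charts} and~\ref{lem:limit}, the point $(S_\circ,f(S_\star))$ lies in $\lim_\eta\Psi(Z_I)$ for some $a$ and $I$. Its component projects onto a connected subset of
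\[
\{S\in\cV:\ f(S)\le f(S_\star)\}.
\]
If $S_\star$ is global, this set consists of global minimizers, and the list contains one of them. If $S_\star$ is a strict local minimizer, then $S_\circ=S_\star$ is an isolated point of this set. The component is then a single point, and the list contains $S_\star$.
\end{proof}

\subsection{Reduction of the size}\label{sec:size}

If a relative error is allowed, the expensive step can be made independent of $m$ and $n$. Singular values $\sigma_i$ are listed in decreasing order and padded with zeros.

\begin{lemma}\label{lem:proj}
Let $A=[P_0\ \cdots\ P_d]$, $q=r(d+1)$, $0<\varepsilon\le1$ and $t=\lceil5q/\varepsilon\rceil$. Let $\Pi$ be an orthogonal projector with $\|(I-\Pi)A\|_2\le2\sigma_{t+1}(A)$. Then some $S\in\cV$ satisfies $S=\Pi S$ and $\|P-S\|_F^2\le(1+\varepsilon)\dist(P)^2$.
\end{lemma}

\begin{proof}
Let $S'$ be a global minimizer and $A'=[S'_0\ \cdots\ S'_d]$. The columns of $A'$ lie in the span of the columns of $d+1$ values of $S'$, so $\rank A'\le q$. Let $\Theta$ be the orthogonal projector onto the range of $A'^*$. Then $A\Theta=TA'$ for some matrix $T$, and $\|A-A\Theta\|_F\le\|A-A'\|_F=\dist(P)$. For $S=\Pi TS'\in\cV$ we get
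\[
\|P-S\|_F^2=\|A-A\Theta\|_F^2+\|(I-\Pi)A\Theta\|_F^2\le\dist(P)^2+4q\,\sigma_{t+1}(A)^2 .
\]
By the Eckart--Young theorem, $\dist(P)^2\ge(t+1-q)\sigma_{t+1}(A)^2\ge(4q/\varepsilon)\sigma_{t+1}(A)^2$.
\end{proof}

\begin{theorem}\label{thm:scheme}
Let $d\ge1$ and $0<r<\min\{m,n\}$. Given a rational $m\times n$ polynomial $P$ of degree at most $d$ and a rational $\varepsilon\in[0,1]$, a polynomial $S\in\cV$ with $\|P-S\|_F\le(1+\varepsilon)\dist(P)$ can be computed deterministically in time \eqref{eq:cost}.
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:proj}, with $t=\infty$ if $\varepsilon=0$. If $\rank A\le t$, let $\Pi$ project onto the range of $A$. The conclusion of the lemma then holds even for $\varepsilon=0$. Otherwise $\sigma_{t+1}(A)\ge2^{-\tau^{O(1)}}$, and a suitable $\Pi$ projects onto the span of $t$ leading left singular vectors of $A$ rounded to $\tau^{O(1)}$ bits. Either way, a rational $\Pi$ is found in time $\tau^{O(1)}$, and $P'=\Pi P$ satisfies
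\[
\|P-P'\|_F^2+\dist(P')^2\le(1+\varepsilon)\dist(P)^2 .
\]
The same step for the transpose of $P'$ gives a projector $\Pi'$ for which some $S=S\Pi'\in\cV$ satisfies $\|P'-S\|_F^2\le(1+\varepsilon)\dist(P')^2$. Replacing $S$ by $\Pi S$ does not increase its distance to $P'$. Then
\[
\|P-S\|_F^2=\|P-P'\|_F^2+\|P'-S\|_F^2\le(1+\varepsilon)^2\dist(P)^2 .
\]

Let the columns of $U$ and $V$ be rational bases of the ranges of $\Pi$ and $\Pi'$. Each basis has at most $6(d+1)\min\{m,n,r/\varepsilon\}$ elements. It remains to minimize $f(\widehat S)=\|P-U\widehat SV^*\|_F^2$ over the polynomials $\widehat S$ of degree at most $d$ and normal rank at most $r$. If $\widehat S$ has at most $r$ rows or columns, this is a linear least squares problem. Otherwise Lemma~\ref{lem:forms} holds with $UL$ and $RV^*$ in place of $L$ and $R$. The new $f$ still has bounded sublevel sets, so the proof of Theorem~\ref{thm:exact}(b) applies unchanged, with the dimensions of $\widehat S$ in place of $m$ and $n$.
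\end{proof}

\section{Quadratic equations as fixed-rank approximation problems}\label{sec:encode}

We now show that the number of quadratic forms in Lemma~\ref{lem:forms} reflects the true difficulty of \eqref{eq:main}. From here on, $O^*(t)$ denotes a scalar or matrix of norm at most $(2rdN)^Ct$, where $C$ is an absolute constant and $N$ is the number of unknowns in the following theorem.

\begin{theorem}\label{thm:encode}
Let $r,d\ge1$ and $1\le K\le r^2d/50$, and let $A_1,\dots,A_K\in\C^{N\times N}$ satisfy $\|A_\ell\|_2\le1$. There are a number $b\ge0$ and an $n\times n$ polynomial $P$ of degree at most $d$, with $r<n\le3rdN$ and $\|P\|_F\le2\sqrt n$, such that:
\begin{itemize}
\item[\rm(a)] $\dist(P)\ge b$;
\item[\rm(b)] there is a continuous map from $\{S\in\cV:\|P-S\|_F=b\}$ onto
\[
\{xx^*:\ x\in\C^N,\ \|x\|=1,\ x^*A_1x=\dots=x^*A_Kx=0\};
\]
in particular, $\dist(P)=b$ if and only if these equations have a nonzero solution;
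\item[\rm(c)] if $\dist(P)^2\le b^2+\gamma$, then some unit vector $x$ satisfies $x^*A_\ell x=O^*(\gamma^{1/24})$ for all $\ell$.
\end{itemize}
For rational $A_\ell$, both $P$ and $b$ can be computed to accuracy $2^{-t}$ in time polynomial in $r$, $d$, $t$ and the length of the data.
\end{theorem}

The proof occupies Sections~\ref{sec:prel}--\ref{sec:one}. The last assertion will be evident, since the constructions use only arithmetic operations, roots of unity, and square roots of numbers and of well-conditioned positive definite matrices. In proving (c) we assume $\gamma\le(2rdN)^{-C}$ for a large absolute constant $C$, as the assertion is trivial otherwise. We call such quantities \emph{small}, and we put $\delta=\sqrt\gamma$.

\subsection{Preliminary information about constant matrices}\label{sec:prel}

Let $F$ be a square matrix of rank at least $r$ whose singular values lie in $\{0,1,2\}$, with at most $r$ of them equal to $2$. Let $E_0,E_1,E_2$ be the orthogonal projectors onto the corresponding left singular subspaces. The best approximations of $F$ of rank at most $r$ are the matrices $\widetilde S=\widetilde\Pi F$, where $\widetilde\Pi$ is an orthogonal projector of rank $r$ with $E_2\le\widetilde\Pi\le E_2+E_1$. Each has exactly $r$ nonzero singular values, all at least $1$, and its Moore--Penrose inverse satisfies
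\begin{equation}\label{eq:pinv}
\widetilde S^+=F^+\widetilde\Pi=F^+\widetilde S\widetilde S^+ .
\end{equation}
Write $e(F)=\|F-\widetilde S\|_F$.

\begin{lemma}\label{lem:near}
If $\rank S\le r$ and $\|F-S\|_F^2\le e(F)^2+O^*(\delta^2)$ with $\delta$ small, then $S=\widetilde S+O^*(\delta)$ for a best approximation $\widetilde S$.
\end{lemma}

\begin{proof}
Let $\Pi$ be an orthogonal projector of rank $r$ with $\Pi S=S$. Since $FF^*=I+3E_2-E_0$,
\[
\|F-S\|_F^2-e(F)^2=\|\Pi F-S\|_F^2+3\|(I-\Pi)E_2\|_F^2+\|\Pi E_0\|_F^2 .
\]
Thus $S=\Pi F+O^*(\delta)$ and $\Pi=E_2+E_1\Pi E_1+O^*(\delta)$. By Weyl's inequality, rounding the eigenvalues of $E_2+E_1\Pi E_1$ to $0$ or $1$ gives a projector $\widetilde\Pi=\Pi+O^*(\delta)$ of rank $r$. It lies between $E_2$ and $E_2+E_1$.
\end{proof}

The next lemma packs about $\rho^2d$ scalar equations into $d+1$ matrix equations of order $\rho$.

\begin{lemma}\label{lem:pack}
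Let $1\le\rho\le r$ and $K\le\frac12(\rho-1)(\rho-2)+(d-1)\rho^2$. There are matrices $B_1,\dots,B_d$ of order $\rho N$ and $C_1,\dots,C_d$ of order $\rho$, of spectral norm at most $2\rho$, with the following properties. A linear map takes the set of solutions $Y\in\C^{\rho N\times\rho}$ of
\begin{equation}\label{eq:Y}
Y^*Y=I,\qquad Y^*B_jY=C_j\quad(j=1,\dots,d)
\end{equation}
onto the set of unit vectors $x$ with $x^*A_\ell x=0$ for all $\ell$. If some $Y$ satisfies \eqref{eq:Y} up to $O^*(h)$, with $h$ small, then some unit vector $x$ satisfies $x^*A_\ell x=O^*(h^{1/4})$ for all $\ell$.
\end{lemma}

\begin{proof}
Let $\theta=1/(2\rho)$. We form matrices $\Gamma,G_2,\dots,G_d$, each with $\rho\times\rho$ blocks of order $N$. The matrix $\Gamma$ is Hermitian, with $\Gamma_{ii}=I$ and $\Gamma_{1l}=\theta I$ for $l\ge2$. The blocks $\theta^{-1}\Gamma_{il}$, $2\le i<l$, and the blocks of $G_2,\dots,G_d$ are filled with $A_1,\dots,A_K$ and zeros. Let $\Gamma_0$ be the $\rho\times\rho$ matrix with ones on the diagonal, $\theta$ in the rest of the first row and column, and zeros elsewhere. The eigenvalues of $\Gamma$ and $\Gamma_0$ lie in $[\frac12,\frac32]$. Let $D_0$ be the diagonal matrix of the $\rho$th roots of unity, and put
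\[
D=D_0\otimes I_N,\qquad\Lambda=\Gamma+D^*\Gamma D,\qquad\Lambda_0=\Gamma_0+D_0^*\Gamma_0D_0 .
\]
Consider the following equations for $V\in\C^{\rho N\times\rho}$:
\begin{equation}\label{eq:V}
V^*\Lambda V=\Lambda_0,\qquad V^*\Gamma DV=\Gamma_0D_0,\qquad V^*G_jV=0\quad(j=2,\dots,d).
\end{equation}
The eigenvalues of $\Lambda$ and $\Lambda_0$ lie in $[1,3]$. The substitution $Y=\Lambda^{1/2}V\Lambda_0^{-1/2}$ turns \eqref{eq:V} into \eqref{eq:Y}, with
\[
B_1=\Lambda^{-1/2}\Gamma D\Lambda^{-1/2},\quad C_1=\Lambda_0^{-1/2}\Gamma_0D_0\Lambda_0^{-1/2},\quad
B_j=\Lambda^{-1/2}G_j\Lambda^{-1/2},\quad C_j=0\quad(j\ge2).
\]
The norm bounds are immediate. If $x$ is a unit solution, then $V=I_\rho\otimes x$ satisfies $DV=VD_0$, $V^*\Gamma V=\Gamma_0$ and $V^*G_jV=0$, and hence \eqref{eq:V}.

Conversely, let \eqref{eq:V} hold up to $O^*(h)$. Then
\[
\|\Gamma^{1/2}(DV-VD_0)\|_F^2=\tr(V^*\Lambda V)-2\Re\tr(D_0^*V^*\Gamma DV)=O^*(h),
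\]
because $\tr\Lambda_0=2\tr\Gamma_0$. So $DV=VD_0+O^*(h^{1/2})$. The diagonal entries of $D_0$ are at least $4/\rho$ apart. Hence $V$ is, up to $O^*(h^{1/2})$, block diagonal with blocks $x_1,\dots,x_\rho\in\C^N$. The second equation in \eqref{eq:V} now gives $V^*\Gamma V=\Gamma_0+O^*(h^{1/2})$. Its diagonal and first row say that $x_l^*x_l$ and $x_1^*x_l$ equal $1+O^*(h^{1/2})$. Therefore $x_l=x_1+O^*(h^{1/4})$, and $V=I_\rho\otimes x+O^*(h^{1/4})$ with $x=x_1/\|x_1\|$. The remaining entries of $V^*\Gamma V$ and the entries of $V^*G_jV$ give $x^*A_\ell x=O^*(h^{1/4})$. For $h=0$ the vector $x=x_1$ is a solution, and it depends linearly on $Y$.
\end{proof}

\subsection{The case $r\ge2$}\label{sec:two}

Let $\rho=\lfloor r/2\rfloor$. Lemma~\ref{lem:pack} applies. Indeed, for $d\ge2$ we have $(d-1)\rho^2\ge r^2d/18$. For $d=1$ the assumption $r^2\ge50$ gives $\rho\ge4$, and then $\frac12(\rho-1)(\rho-2)\ge(2\rho+1)^2/50$.

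\medskip\noindent\textbf{The polynomial.}
We prescribe the values $F_j=P(z_j)$ at the points $z_j=e^{2\pi\mathrm{i}j/(d+1)}$, $0\le j\le d$. Suppose first that $r=2\rho$. Rows and columns are divided into four blocks, of sizes $\rho$, $\rho$, $\rho N$ and $\rho+\rho N$. With the orthonormal vectors $u=(1,2)^T/\sqrt5$ and $v=(2,-1)^T/\sqrt5$, let
\[
F_0=\bigl((vv^T-2uu^T)\otimes I_\rho\bigr)\oplus I_{\rho N}\oplus0 .
\]
For $1\le j\le d$ let $T_j=\frac1{20\rho}\bigl((-C_j)\oplus5B_j\bigr)$, so that $\|T_j\|_2\le\frac12$, and define $F_j$ by
\[
F_j^*=0_\rho\oplus\begin{bmatrix}T_j&(I-T_jT_j^*)^{1/2}\\(I-T_j^*T_j)^{1/2}&-T_j^*\end{bmatrix}.
\]
The second summand is the standard unitary dilation of $T_j$.

If $r=2\rho+1$, we append the direct summand $[2]$ to every $F_j$. Every best approximation of $F_j$ then has this summand too. The argument below is unchanged if $[2]$ is appended to the matrices $S_j$ and $\widetilde S_j$, and a zero row to $J$ and $X$, so we omit it from the notation. In both cases $n=r+\rho+2\rho N\le3rN$.

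For polynomials of degree at most $d$,
\begin{equation}\label{eq:dft}
\|P-S\|_F^2=\frac1{d+1}\sum_{j=0}^d\|F_j-S(z_j)\|_F^2 .
\end{equation}
In particular $\|P\|_F\le2\sqrt n$. Put $b^2=\frac1{d+1}\sum_je(F_j)^2$. Then (a) holds, and $S\in\cV$ is at distance $b$ if and only if each $S(z_j)$ is a best approximation of $F_j$.

Let $J$ consist of the first $\rho$ columns of the identity. The best approximations of $F_0$ are the Hermitian matrices
\begin{equation}\label{eq:S0}
\widetilde S_0=\Xi\Xi^*-\bigl((2uu^T\otimes I_\rho)\oplus0\bigr),\qquad
\Xi=\begin{bmatrix}v\otimes Q\\Z\\0\end{bmatrix},\qquad Q^*Q+Z^*Z=I_\rho,
\end{equation}
where $Q\in\C^{\rho\times\rho}$ and $Z\in\C^{\rho N\times\rho}$. With $\Delta=2QQ^*-I$ and $Y=2ZQ^*$, direct multiplication gives
\begin{equation}\label{eq:X}
X:=\widetilde S_0J=\begin{bmatrix}\frac25\Delta\\[2pt]-I-\frac15\Delta\\[2pt]Y/\sqrt5\\0\end{bmatrix},\qquad Y^*Y=I-\Delta^2,
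\end{equation}
and therefore
\begin{equation}\label{eq:XFX}
20\rho\,X^*F_j^*X=Y^*B_jY-C_j+O^*(\|\Delta\|_2),\qquad j=1,\dots,d.
\end{equation}

\medskip\noindent\textbf{From a solution to a minimizer.}
Let $Y$ solve \eqref{eq:Y}. Let $S_0$ be the matrix \eqref{eq:S0} with $Q=I/\sqrt2$ and $Z=Y/\sqrt2$. Then $\Delta=0$, so $J^*X=0$ and $\rank X=\rho$. Let $\Pi$ be the orthogonal projector onto the range of $X$. In an orthonormal basis adapted to the range of $J$, the range of $X$ and their orthogonal complement,
\[
S_0=\begin{bmatrix}0&W^*&0\\W&*&*\\0&*&W'\end{bmatrix}
\]
with $W$ invertible. Hence $2\rho=\rank S_0=2\rho+\rank W'$. So $W'=0$, that is, $(I-\Pi)S_0(I-\Pi)=0$.

For $j\ge1$, \eqref{eq:XFX} gives $\Pi F_j\Pi=0$. The matrix $F_j$ is unitary on $\ker J^*$, which contains the range of $X$. So $\Pi$ and $F_j\Pi F_j^*$ are mutually orthogonal projectors of rank $\rho$, and
\[
S_j=(\Pi+F_j\Pi F_j^*)F_j=\Pi F_j+F_j\Pi
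\]
is a best approximation of $F_j$ with $(I-\Pi)S_j(I-\Pi)=0$. The polynomial $S$ of degree at most $d$ with $S(z_j)=S_j$ for all $j$ thus satisfies $S=\Pi S+(I-\Pi)S\Pi$. Its normal rank is at most $2\rho$, and $\|P-S\|_F=b$.

\medskip\noindent\textbf{From a near minimizer to a near solution.}
Let $S\in\cV$ and $\|P-S\|_F^2\le b^2+\delta^2$ with $\delta>0$ small. By \eqref{eq:dft} and Lemma~\ref{lem:near}, $S(z_j)=\widetilde S_j+O^*(\delta)$ for best approximations $\widetilde S_j$ of $F_j$. Define $X$, $\Delta$ and $Y$ from $\widetilde S_0$ as above. For $j\ge1$ we have $\widetilde S_jJ=0$ and $J^*\widetilde S_j=0$. Let $\varphi(z)=(1+z+\dots+z^d)/(d+1)$ be the Lagrange polynomial of the node $z_0$. Interpolation gives, for $|z|=1$,
\begin{equation}\label{eq:border}
S(z)J=\varphi(z)X+O^*(\delta),\quad J^*S(z)=\varphi(z)X^*+O^*(\delta),\quad J^*S(z)J=\tfrac25\varphi(z)\Delta+O^*(\delta).
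\end{equation}

Fix $j\ge1$, let $h=\delta^{1/3}$, and take $z=z_je^{\pm\mathrm{i}h}$. Then $\varphi(z)=\pm c_jh+O^*(h^2)$, where $c_j=\mathrm{i}z_j\varphi'(z_j)$ and $|c_j|=1/|z_j-1|\ge\frac12$. Also $S(z)=\widetilde S_j+O^*(h)$. Here we use the bound on the normal rank away from the nodes. It forces $\rank S(z)=r=\rank\widetilde S_j$, and the nonzero singular values of $S(z)$ are at least $\frac12$. For matrices of equal rank, $\|A^+-B^+\|_2\le2\|A^+\|_2\|B^+\|_2\|A-B\|_2$ \cite{We}. Hence $S(z)^+=\widetilde S_j^++O^*(h)$.

Multiply the identity $S(z)=S(z)S(z)^+S(z)$ by $J^*$ on the left and by $J$ on the right. Inserting \eqref{eq:border} and dividing by $\varphi(z)$ gives
\[
\tfrac25\Delta=\pm c_jh\,X^*\widetilde S_j^+X+O^*(h^2).
\]
Since this holds for both signs,
\begin{equation}\label{eq:small}
\Delta=O^*(h^2),\qquad X^*\widetilde S_j^+X=O^*(h).
\end{equation}
Multiplying the same identity only by $J$ on the right gives $X=\widetilde S_j\widetilde S_j^+X+O^*(h)$. By \eqref{eq:pinv},
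\[
\widetilde S_j^+X=F_j^+X+O^*(h)=F_j^*X+O^*(h).
\]
Now \eqref{eq:X}, \eqref{eq:XFX} and \eqref{eq:small} show that $Y$ satisfies \eqref{eq:Y} up to $O^*(h)$. As $h^{1/4}=\gamma^{1/24}$, Lemma~\ref{lem:pack} proves (c).

If $\|P-S\|_F=b$, we can take $\widetilde S_j=S(z_j)$ and let $\delta\to0$. So $Y$, which is $\sqrt5$ times the $(3,1)$ block of $S(1)$, solves \eqref{eq:Y} exactly. We have seen that every solution $Y$ arises in this way. Together with Lemma~\ref{lem:pack}, this proves (b).

\subsection{The case $r=1$}\label{sec:one}

Let $k=\lfloor d/2\rfloor\ge K$, and put $A_\ell=0$ for $K<\ell\le k$. For $|z|=1$ define
\[
E(z)=\begin{bmatrix}z^kI_N\\I_N+zA_1\\\vdots\\I_N+z^kA_k\end{bmatrix},\qquad
B(z)=\begin{bmatrix}I_N\\E(z)\end{bmatrix},\qquad
W(z)=\frac1{4k}\begin{bmatrix}E(z)&-I\end{bmatrix},
\]
and $H(z)=I-W(z)^*W(z)$. Since $\|W(z)\|_2^2\le(4k+2)/(16k^2)$, we have $\frac12I\le H(z)\le I$. Then $P(z)=z^kH(z)$ defines a polynomial of degree at most $2k\le d$ and order $n=(k+2)N\le3dN$, with $\|P\|_F\le\sqrt n$. Put $b^2=\|P\|_F^2-1$.

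Let $S\in\cV$ and $T(z)=z^{-k}S(z)$. At each point of the unit circle write $T(z)=\sigma uv^*$, with $\sigma\ge0$ and unit vectors $u,v$. Then
\begin{equation}\label{eq:excess}
\|H-T\|_F^2-\|H\|_F^2+1=(\sigma-1)^2+\sigma\bigl(\|Wu\|^2+\|Wv\|^2+(u-v)^*H(u-v)\bigr).
\end{equation}
The right-hand side is nonnegative, and the mean of the left-hand side is $\|P-S\|_F^2-b^2$. This proves (a). Note also that
\begin{equation}\label{eq:Bx}
\|B(z)x\|^2=(k+2)\|x\|^2+\sum_{\ell=1}^k\|A_\ell x\|^2+2\Re\sum_{\ell=1}^kz^\ell x^*A_\ell x .
\end{equation}
If $x\ne0$ solves the equations, we can therefore scale it so that $\|B(z)x\|=1$ on the circle. Then $S(z)=z^kB(z)xx^*B(z)^*$ defines an element of $\cV$. Since $WB=0$, the expression \eqref{eq:excess} vanishes, and $\|P-S\|_F=b$.

Conversely, let $\|P-S\|_F^2\le b^2+\delta^2$. The left-hand side of \eqref{eq:excess} is a nonnegative trigonometric polynomial of degree at most $d$ and mean at most $\delta^2$. So it is at most $(2d+1)\delta^2$ everywhere, and $\sigma-1$, $u-v$ and $Wu$ are all $O^*(\delta)$. Let $\xi=\xi(z)\in\C^N$ be the first block of $u$. Then $u=B(z)\xi+O^*(\delta)$, and
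\[
T(z)=B(z)\xi\xi^*B(z)^*+O^*(\delta),\qquad\tr T(z)=1+O^*(\delta).
\]
In particular, the $N\times N$ blocks of $T$ satisfy $T_{11}=\xi\xi^*+O^*(\delta)$ and $T_{12}=z^{-k}T_{11}+O^*(\delta)$. The block $T_{12}$ contains no power of $z$ below $z^{-k}$. Hence the Fourier coefficients of $T_{11}$ with negative index are $O^*(\delta)$. So are those with positive index, because $T_{11}(z)$ is Hermitian up to $O^*(\delta)$. Thus $\xi(z)\xi(z)^*=xx^*+O^*(\delta)$ with $x=\xi(1)$, and $\|B(z)x\|^2=1+O^*(\delta)$ on the circle. By \eqref{eq:Bx}, $x^*A_\ell x=O^*(\delta)$ and $1/\|x\|=O^*(1)$. Normalizing $x$ proves (c). For $\delta=0$ we obtain (b), with the map $S\mapsto T_{11}(1)/\tr T_{11}(1)$. This completes the proof of Theorem~\ref{thm:encode}.\qed

\section{Lower bounds}\label{sec:lower}

Three quadratic equations suffice to make one choice among arbitrarily many alternatives. For integers $g,w\ge1$, let $x\in\C^N$, $N=1+g+gw$, have coordinates $\xi_0$, $\xi_i$ and $y_{is}$, where $1\le i\le g$ and $1\le s\le w$. Consider the $3g$ equations
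\begin{equation}\label{eq:choice}
\sum_s|y_{is}|^2=|\xi_0|^2,\qquad\sum_ss|y_{is}|^2=\overline{\xi_0}\,\xi_i,\qquad\sum_ss^2|y_{is}|^2=|\xi_i|^2 .
\end{equation}
After division by a polynomial in $N$, each has the form $x^*Ax=0$ with $\|A\|_2\le1$. Put $\pi_{is}=|y_{is}|^2/|\xi_0|^2$.

\begin{lemma}\label{lem:choice}
Let a unit vector satisfy \eqref{eq:choice} up to $O^*(\delta)$, with $\delta\ge0$ small. Then $1/\xi_0=O^*(1)$, and there are $s_1,\dots,s_g$ such that $\pi_{is_i}=1+O^*(\delta)$ and $\pi_{is}=O^*(\delta)$ for $s\ne s_i$. Every $(s_1,\dots,s_g)\in\{1,\dots,w\}^g$ comes from an exact solution.
\end{lemma}

\begin{proof}
The first and third equations give $1=\|x\|^2\le3gw^2|\xi_0|^2+O^*(\delta)$, so $1/\xi_0=O^*(1)$. Dividing \eqref{eq:choice} by $|\xi_0|^2$, we get $\sum_s\pi_{is}=1+O^*(\delta)$ and
\[
\sum_{s<s'}(s-s')^2\pi_{is}\pi_{is'}=\Bigl(\sum_s\pi_{is}\Bigr)\Bigl(\sum_ss^2\pi_{is}\Bigr)-\Bigl(\sum_ss\pi_{is}\Bigr)^2=O^*(\delta).
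\]
For each $i$ the largest $\pi_{is}$ is at least $1/(2w)$, so the others are $O^*(\delta)$. For the last statement take $\xi_0=y_{is_i}=1$ and $\xi_i=s_i$, set the other coordinates to zero, and normalize.
\end{proof}

\subsection{The number of local minimizers}

\begin{theorem}\label{thm:many}
Let $r^2d\ge200$ and $n\ge r^3d^2$. There is a nonempty open set of $n\times n$ polynomials of degree at most $d$ such that, for almost every member of it, problem \eqref{eq:main} has at least
\[
\Bigl\lfloor\frac n{r^3d^2}\Bigr\rfloor^{\lfloor r^2d/200\rfloor}
\]
strict local minimizers at pairwise distinct distances.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:encode} to \eqref{eq:choice} with $g=\lfloor r^2d/200\rfloor$ and $w=\lfloor n/(r^3d^2)\rfloor$. The resulting polynomial has order at most $9rdgw\le n$. Border it with zeros to obtain $P$ of order $n$. The global minimizers for $P$ are the old ones bordered with zeros, since erasing a nonzero border decreases the distance and does not increase the rank.

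By Theorem~\ref{thm:encode}(b) and Lemma~\ref{lem:choice}, the compact set of global minimizers maps continuously onto $\{1,\dots,w\}^g$. So it is a union of $w^g$ disjoint nonempty compact sets. Let $\cN_1,\dots,\cN_{w^g}$ be disjoint compact neighbourhoods of them. The polynomial $P$ is strictly closer to $\cN_i\cap\cV$ than to $\partial\cN_i\cap\cV$ for every $i$, and the same holds for all $P'$ near $P$.

Almost every point of a Euclidean space has a unique nearest point in a given nonempty closed set \cite[Corollary~1.6]{NP}. Apply this to the sets $\cN_i\cap\cV$ and to the unions of two of them. For almost every $P'$ near $P$, the nearest point in $\cN_i\cap\cV$ is unique and interior to $\cN_i$, so it is a strict local minimizer. No two of these points are equally far from $P'$.
\end{proof}

With Theorem~\ref{thm:exact}(a), this shows that the largest number of strict local minimizers is $n^{\Theta(r^2d)}$ when $r^2d\ge200$ and $n\ge r^6d^4$.

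\begin{remark}
If a local minimizer of \eqref{eq:main} lies in $\cC_a$, then its factors minimize $\Phi$ locally. Since $\Phi$ is convex in each factor, they form a coordinate-wise minimum, from which no step of alternating least squares decreases the error.
\end{remark}

\subsection{The exponent in the running time}

The Exponential Time Hypothesis (ETH) asserts that, for some $c_0>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $v$ variables in time $O(2^{c_0v})$. By the sparsification lemma \cite{IPZ}, the same then holds, with a smaller $c_0$, when $v$ bounds both the number of variables and the number of clauses.

\begin{theorem}\label{thm:eth}
Assume ETH. There is an absolute constant $c>0$ with the following property. Let $r,d\ge1$ be fixed, with $r^2d\ge1/c$. Then no deterministic algorithm, given a rational square polynomial $P$ of degree at most $d$ and a rational $\varepsilon\in(0,1]$, computes a number between $\dist(P)$ and $(1+\varepsilon)\dist(P)$ in time $O\bigl((\tau/\varepsilon)^{cr^2d}\bigr)$. The constant in $O$ may depend on $r$ and $d$.
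\end{theorem}

\begin{proof}
Replace each clause, with literals $l_1,l_2,l_3\in\{0,1\}$, by the equation $l_1+l_2+l_3+e+e'=3$ with two new variables $e,e'\in\{0,1\}$. We obtain at most $v$ linear equations in at most $v$ Boolean variables, for a new $v$, and their residuals are always integers in $[-3,2]$. Under ETH, the solvability of such systems cannot be decided in time $O(2^{c_1v})$, for some $c_1>0$.

Assume $r^2d\ge200$, and let $g=\lfloor r^2d/200\rfloor$, $u=\lceil v/g\rceil$ and $w=2^u$. Add dummy variables and divide the variables into $g$ groups of size $u$. Number the assignments of each group by $s=1,\dots,w$. Divide the equations into $g$ groups of size at most $u$, and add up the equations of each group with weights $1,4,4^2,\dots$. This does not change the solutions: if a weighted sum of residuals vanished while some residual did not, the first nonzero residual would be divisible by $4$. The system thus becomes
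\begin{equation}\label{eq:sum}
\sum_{i=1}^gc_{jis_i}=b_j\qquad(j=1,\dots,g),
\end{equation}
with unknowns $s_1,\dots,s_g$ and integers $c_{jis},b_j$ of size $O(w^2)$. Append to \eqref{eq:choice} the $g$ equations
\[
\sum_{i,s}c_{jis}|y_{is}|^2=b_j|\xi_0|^2,
\]
scaled as before. There are $4g\le r^2d/50$ equations in all, and Theorem~\ref{thm:encode} provides $P$ and $b$.

If \eqref{eq:sum} is solvable, then $\dist(P)=b$. Conversely, let $\dist(P)^2\le b^2+\gamma$ with $\gamma$ small. By Theorem~\ref{thm:encode}(c) and Lemma~\ref{lem:choice}, some $s_1,\dots,s_g$ satisfy \eqref{eq:sum} up to $O^*(\gamma^{1/24})$. They satisfy it exactly, since both sides are integers. As $b\le\dist(P)\le2\sqrt n$, we conclude that an unsolvable system gives
\[
\dist(P)\ge b+\zeta,\qquad\zeta=(2rdw)^{-C_1},
\]
with an absolute integer constant $C_1$.

Round $P$ to a rational $P'$ with $\|P-P'\|_F\le\zeta/5$, and take $\varepsilon=\zeta/(15n)$. A number between $\dist(P')$ and $(1+\varepsilon)\dist(P')$ is at most $b+2\zeta/5$ in the solvable case, and at least $b+4\zeta/5$ otherwise. So it decides the system. The time needed to build the instance and the quantity $\tau/\varepsilon$ are at most $(2rdw)^{C_2}$, with $C_2$ absolute. For fixed $r$ and $d$ with $cr^2d\ge1$, an algorithm as in the statement would therefore decide the system in time
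\[
O\bigl(w^{C_2cr^2d}\bigr)=O\bigl(2^{400C_2cv}\bigr),
\]
because $g\ge r^2d/400$. This contradicts ETH for $c=\min\{1/200,\ c_1/(400C_2)\}$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The generic factorizations used in \cite{DDDG} also lead to a global solution of the fixed-rank approximation problem, in polynomial time for fixed rank and degree. Once $r^2d$ exceeds an absolute constant, it is the exponent, up to a constant factor, both of the worst-case number of strict local minimizers and, under ETH, of the best possible running time.

Several questions remain. We have not optimized the constants, and our lower bounds say nothing about small values of $r^2d$. The instances in Theorem~\ref{thm:eth} use small $\varepsilon$, so the best dependence on $r$ and $d$ for a constant $\varepsilon$ is not determined here. We have treated complex unstructured polynomials only. On the practical side, the projection of Section~\ref{sec:size} needs just two truncated singular value decompositions and can precede any local method. It would be useful to test it in combination with alternating least squares on large polynomials.

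\end{document}
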